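# On diagnosing incompleteness of logic programs with coroutining

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a logic program misses an answer, declarative diagnosis locates the fault by questioning the programmer about the specification. The algorithms that need only yes/no replies about single calls rely on the Prolog selection rule. Extending them to coroutining has been a recognized difficulty since 1992. We give such an extension for definite programs and finite SLD-trees with an atomic root, under any selection rule and any pruning. For a tree with $N$ nodes and $k$ predicates, it asks at most $k\lceil\log_2N\rceil$ questions, each about one predicate. Their total size, counted in atoms and connectives, is $O(N^2)$.

The questions are nested formulae, and we prove that nesting is necessary. With the traditional questions (an atom and a list of answers), the worst-case total size for a fixed program is $2^{\Theta(\sqrt N)}$ without pruning and $2^{\Theta(N)}$ with pruning. Under any fixed bound on nesting it is at least $2^{N^{\Omega(1)}}$. The lower bounds hold for every strategy using such single-predicate questions. We assume an alphabet with infinitely many constants.

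## 1 Introduction

A logic program is incomplete when it fails to produce an answer that its specification requires. Drabent [5] showed that completeness of a finite SLD-tree follows from a local condition: each required atom must be covered by a clause. The selection rule plays no role in this result, and pruning can be accommodated. So whenever a terminating computation misses an answer, the local condition is violated somewhere.

This paper is about finding the violation, a task known as incompleteness diagnosis. The specification is available only through questions put to the programmer. We want each question to concern a single predicate, so that nobody has to reason about how procedures interact. We allow coroutining, which means that a call may be suspended, further instantiated by other calls, and resumed.

We show that a violation can always be found in a finite tree with polynomially large yes/no questions. We also show that no choice of the traditional questions achieves this. The table gives the worst-case total size of the questions for a finite tree with $N$ nodes. Upper bounds hold for every fixed definite program. Each lower bound is attained by one small program with ordinary delay declarations.

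| Control | Traditional questions | Nested questions |
|---|---|---|
| Prolog selection rule | $O(N^2)$ (the known case) | $O(N^2)$ |
| any selection rule, no pruning | $2^{\Theta(\sqrt N)}$ | $O(N^2)$ |
| any selection rule, any pruning | $2^{\Theta(N)}$ | $O(N^2)$ |

*Related work.* Declarative diagnosis and the notion of a covered atom are due to Shapiro [19]. His algorithm asks the programmer to supply the true instances of atoms. Algorithms in this tradition can deal with coroutining [14,15]. Algorithms in the style of Pereira [17,9] ask easier questions. They display a call with its computed answers and ask whether anything is missing.

Naish [15] pointed out that the latter algorithms depend on left-to-right execution, and discussed possible adaptations. Drabent [8] recently reviewed diagnosis under tabulation and coroutining, and singled out incompleteness diagnosis under coroutining as the problematic case. The results observed for a suspended call are not its computed answers, and running the call on its own may not terminate. We know of no earlier general solution, and of no lower bounds for this problem.

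Missing answers in lazy constraint functional-logic programs are treated in [2], and floundering in [16]. Sufficient conditions for completeness under pruning are given in [5,6,7].

We borrow ideas from other areas. Records of the interaction between a process and its environment are familiar from concurrent constraint programming [4]. Our way of turning a tree into a formula is analogous to the Karchmer–Wigderson correspondence [11] and to feasible interpolation [13]. The depth reduction used for Th. 9, and the kind of Boolean function behind Ex. 11, come from the study of monotone formulae by Klawe, Paul, Pippenger and Yannakakis [12]. Th. 13 uses Håstad's theorem [10].

*Preliminaries.* Our terminology is that of [1,5]. Programs are finite sets of definite clauses. The alphabet has infinitely many constants. In derivations, clauses are standardized apart and mgu's are relevant, that is, they contain only variables of the unified atoms. We write $\mathcal M_P$ for the least Herbrand model of $P$. As a numeric argument of a query, $n$ stands for $s^n(0)$.

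A *specification* $S$ is a set of ground atoms, namely those that the program is required to compute. A ground atom $a$ is *covered* by a set of clauses $\Pi$ w.r.t. $S$ if some clause of $\Pi$ has a ground instance $a\leftarrow b_1,\dots,b_n$ with $b_1,\dots,b_n\in S$.

Sect. 2 states the diagnosis problem and Sect. 3 solves it. Sect. 4 determines what simpler questions cost. A discussion follows, and the longer proofs are in the Appendix.

## 2 Faults and questions

**Trees.** Throughout, a *tree* is a finite, possibly pruned SLD-tree $T$ for a program $P$ and an atomic query $Q$. Each non-empty node $v$ has a selected atom $A_v$ and a set $\Pi_v\subseteq P$ of retained clauses. It has one child for each clause of $\Pi_v$ applicable to $A_v$. Nothing is assumed about how $A_v$ and $\Pi_v$ are chosen.

The tree is *unpruned* if $\Pi_v=P$ for all $v$. A floundered node can be represented by selecting any of its atoms and putting $\Pi_v=\emptyset$. The tree is *incomplete* w.r.t. $S$ if some ground instance of $Q$ is in $S$ but is not an instance of any answer of $T$.

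**Faults.** The following notion says what diagnosis should find.

**Definition 1.** A non-empty node $v$ is **faulty** w.r.t. $S$ if some instance of $A_v$ is in $S$ and is not covered by $\Pi_v$ w.r.t. $S$. A predicate $p$ is **faulty** if some $p$-atom of $S$ is not covered by $P$ w.r.t. $S$, or if a $p$-atom is selected in a faulty node.

At a faulty node, either the procedure cannot produce a required atom, or every clause that could produce it has been pruned. For unpruned trees, a faulty predicate is the usual incompleteness error. The hypotheses of Drabent's theorem on csSLD-trees [5, Sect. 4.1] exclude faulty nodes.

**Questions.** A question compares the specification of one predicate with an explicitly described set of atoms.

**Definition 2.** A **question** for a predicate $p$ is a formula $F$ built from $p$-atoms by implication, and by conjunctions and disjunctions of any finite arity. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

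We identify $F$ with a set of ground $p$-atoms. For an atom $B$, we write $a\in B$ when $a$ is an instance of $B$. The connectives have their Boolean meaning. The **reply** to $F$ is *yes* if every $p$-atom of $S$ is in $F$, and *no* otherwise.

The **size** of $F$ is its number of occurrences of atoms and connectives, where an $m$-ary connective counts once. Its **depth** is the maximal number of nested connectives. A question is **flat** if it has the form $A\to B_1\vee\dots\vee B_m$, with atoms $A,B_1,\dots,B_m$ and $m\ge0$.

Thus variables are local to each atom of a question. Pereira-style questions are flat. With $m=0$, a flat question asks whether $A$ is unsatisfiable in $S$.

Let $T$ be incomplete w.r.t. $S$. A *diagnosis* for $T$ and $S$ consists of finitely many questions, their replies, and a predicate. The predicate must be faulty w.r.t. every specification that gives the same replies and for which $T$ is incomplete. The *cost* of the diagnosis is the total size of its questions.

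**Example 3.** We show how the Pereira-style search goes wrong under coroutining. Consider the program

```
h ← p(X,Y), q(X,Y).     p(1,Y) ← r(Y).     q(1,3).     r(5).
                        p(2,Y) ← r(Y).     q(2,4).
```

Atoms are selected from left to right, except that $r(Y)$ waits until $Y$ is bound. The tree for $h$ fails. Let $S=\{h,\ p(1,5),\ q(1,5),\ r(5)\}$.

The call $p(X,Y)$ never succeeds in the tree, although it has an instance in $S$. Its subcalls $r(3)$ and $r(4)$ fail, in agreement with $S$. So the search may blame $p$. However, $p(1,5)$ is covered, and the only faulty predicate is $q$.

## 3 Diagnosis under arbitrary control

We need to tell the steps made by a call from those made by its environment. For this purpose we attach a *call tree* $D_u$ to each node $u$ of $T$.

At the root, the call tree is a single vertex labelled $Q$. Suppose that a child $w$ of $u$ is obtained with a clause variant $H\leftarrow B_1,\dots,B_n$ and an mgu $\theta$. Then $D_w$ is obtained from $D_u$ by giving the selected vertex children labelled $B_1,\dots,B_n$, and applying $\theta$ to all labels. The atoms of $u$ are the labels of the vertices not yet resolved.

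Let $c_v$ be the vertex selected at $v$, and let $u$ be a descendant of $v$, possibly $v$ itself. By $A_v^u$ we denote the label of $c_v$ in $D_u$. It is the call $A_v$ as instantiated at $u$.

The node $u$ is **own** for $v$ if it is non-empty and $c_u$ lies in the subtree rooted at $c_v$. Otherwise it is **foreign** for $v$. It is a **subcall** of $v$ if $c_u$ is a child of $c_v$.

**Definition 4.** The **history** of a non-empty node $v$ from its descendant $u$ is

$$
H(v,u)=\begin{cases}
\bigvee_{w}\ \big(A_v^w\wedge H(v,w)\big)&\text{if $u$ is own for $v$,}\\[3pt]
\bigwedge_{w}\ \big(A_v^w\to H(v,w)\big)&\text{if $u$ is foreign for $v$,}
\end{cases}
$$

where $w$ ranges over the children of $u$. The **question of** $v$ is $F_v=A_v\to H(v,v)$.

Informally, a required instance of the call must survive some alternative whenever the call makes a step. Whenever the environment makes a step, the instance must survive in every alternative that is consistent with it.

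All atoms of $F_v$ are instances of $A_v$. If $T$ has $N$ nodes, $F_v$ contains at most $N$ atoms and has size $O(N)$. Two special cases are worth noting.

* For the root $r$, all non-empty nodes are own. Instantiation only grows along a branch, so $H(r,r)$ is equivalent to the disjunction of the answers of $T$. Hence $T$ is incomplete iff the reply to $F_r$ is *no*.
* Under the Prolog selection rule, the nodes below $v$ are own until the call succeeds. From then on all nodes are foreign, and the history is equivalent to $\top$. So $F_v$ is equivalent to the flat Pereira-style question for $v$.

The key property is that the questions are closed under the retained clauses, however the calls are interleaved.

**Proposition 5.** *Let $a\leftarrow b_1,\dots,b_n$ be a ground instance of a clause of $\Pi_v$, where $a$ has the predicate of $A_v$. Assume that $b_i\in F_u$ whenever $u$ is a subcall of $v$ and $A_u$ has the predicate of $b_i$. Then $a\in F_v$.*

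The proof is in the Appendix. The main result follows.

**Theorem 6 (Diagnosis).** *Let $T$ be a finite, possibly pruned SLD-tree for a definite program and an atomic query, and let $S$ be a specification.*

1. *If the reply to $F_v$ is no, and the reply to $F_u$ is yes for every subcall $u$ of $v$, then $v$ is faulty.*
2. *Suppose that $T$ is incomplete w.r.t. $S$, has $N$ nodes, and has $k$ predicates in its selected atoms. Then a faulty node can be found with at most $k\lceil\log_2N\rceil$ questions, of total size $O(N^2)$.*

*Proof.* 1. Take $a\in S$ with the predicate of $A_v$ and with $a\notin F_v$. Then $a$ is an instance of $A_v$. If $a$ were covered by $\Pi_v$ w.r.t. $S$, Prop. 5 would give $a\in F_v$.

2\. List the non-empty nodes in postorder. The last one is the root, whose reply is *no*. By part 1, the first node with reply *no* is faulty.

We find this node by bisection, keeping an interval of the list that contains it. For each predicate, ask the conjunction of the questions $F_v$ for that predicate from the first half of the interval. If some reply is *no*, continue with the first half, and otherwise with the second. There are at most $\lceil\log_2N\rceil$ rounds. The lengths of the halves asked about add up to $O(N)$, and each $F_v$ has size $O(N)$. ∎

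Part 1 also justifies the familiar top-down search, one call at a time: start at the root, and move to a subcall with reply *no* as long as there is one. This too costs $O(N^2)$. If terms are stored with sharing, all questions can be built in time polynomial in $N$ and the sizes of $P$ and $Q$.

**Example 7.** In Ex. 3, the question for the call $p(X,Y)$ is

$$p(X,Y)\ \to\ \big(p(1,Y)\wedge(p(1,3)\to\bot)\big)\ \vee\ \big(p(2,Y)\wedge(p(2,4)\to\bot)\big).$$

It asks whether every required $p$-atom has first argument 1 or 2, and differs from $p(1,3)$ and $p(2,4)$. The reply is *yes*. The question for the call $q(1,Y)$ simplifies to $q(1,Y)\to q(1,3)$, and the reply is *no*. This call has no subcalls, so it is faulty.

Prop. 5 also has a consequence for program verification.

**Corollary 8.** *Let $T$ be a finite unpruned tree for $P$ and $Q$. Let $I$ consist of the ground atoms that belong to every $F_v$ for their predicate. Then $I$ is a Herbrand model of $P$. The instances of $Q$ in $I$ are exactly the ground instances of the answers of $T$.*

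*Proof.* By Prop. 5, $I$ is a model, so it contains the ground instances of the answers. The question of the root excludes all other instances of $Q$. ∎

So an unpruned finite computation, under any selection rule, yields a specification for correctness of size $O(N^2)$. By Clark's method [3], that specification proves that $Q$ has no further answers.

## 4 The cost of simpler questions

One might hope that a cleverer strategy could manage with flat questions, perhaps about atoms that never occur in the computation. We now determine what this costs.

The lower bounds below apply to every diagnosis, however its questions were chosen. Up to a factor of 3, they also survive two kinds of *additional help*:

* the programmer may reveal, at no cost, that any atoms of $S$ belong to $S$;
* questions "is every ground instance of the atom $A$ in $S$?" are allowed at unit cost.

They therefore cover Shapiro-style questions too, when these are charged by the length of the reply. Listing the true instances of an atom, and then declaring the list finished, amounts to revealing atoms and replying *yes* to a flat question.

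All the hard examples use one selection rule, which we call the *delay rule*. An atom waits while its first argument is a variable, and the leftmost atom that does not wait is selected.

### 4.1 Flat questions

**Theorem 9 (Upper bounds).** *Fix a program $P$. Let $T$ be a finite tree for $P$ with $N$ nodes, incomplete w.r.t. $S$. Using only flat questions, one can find*

1. *a faulty predicate at cost $2^{O(\sqrt N)}$, provided that $T$ is unpruned;*
2. *a faulty node at cost $2^{O(N)}$, in all cases.*

**Theorem 10 (Lower bounds).** *There are programs MATRIX and PAIRS such that, for each $n\ge1$, the following hold for the query $h(n)$ under the delay rule.*

1. *The tree for MATRIX is unpruned and has $\Theta(n^2)$ nodes. It is incomplete w.r.t. a specification for which every diagnosis by flat questions costs at least $2^n$.*
2. *The tree for PAIRS is pruned by the cut and has $\Theta(n)$ nodes. It is incomplete w.r.t. a specification for which every diagnosis by flat questions contains at least $2^n$ questions.*

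Here are the two programs. They share the procedures

```
len(0,[]).        len(s(K),[_|L]) ← len(K,L).
mem([X|_],X).     mem([_|L],X) ← mem(L,X).
all([]).          all([C|R]) ← good(C), all(R).
good(c(1,_)).     good(c(_,2)).
```

**Example 11.** MATRIX has the further clauses

```
h(K) ← len(K,M), p(K,M), q(M).
p(K,M) ← mem(M,R), len(K,R), all(R).
q([]).            q([R|M]) ← mem(R,c(3,4)), q(M).
```

Predicate $p$ says that some row of a matrix has only good cells. Predicate $q$ says that every row contains the cell $c(3,4)$, which is not good.

The computation for $h(n)$ binds $M$ to a list of $n$ variables, and $p$ chooses one of them. The chosen variable becomes a list of $n$ variables, each with a waiting *good*-atom. Then $q$ passes over the unbound rows, leaving their *mem*-atoms waiting, until it reaches the chosen row. There each of the $n$ ways of placing $c(3,4)$ wakes a *good*-atom, which fails. So the tree has $\Theta(n^2)$ nodes, and all its leaves are failed.

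**Example 12.** PAIRS has the further clauses

```
h(K) ← len(K,M), all(M), p(M).
p(M) ← mem(M,c(X,Y)), r(X), r(Y).
r(1) ← !, fail.     r(2) ← !, fail.     r(X).
```

There is no clause for *fail*. The effect of the cuts is that the clause $r(X)$ is not retained when $r(1)$ or $r(2)$ is selected.

The computation for $h(n)$ creates $n$ waiting *good*-atoms. Each of the $n$ answers of *mem* wakes one of them. It binds $X$ to 1 or $Y$ to 2, and the woken $r$-atom leads to failure. So the tree has $\Theta(n)$ nodes, and all its leaves are failed.

### 4.2 Questions of bounded depth

Allowing a few more levels of nesting does not restore polynomial cost.

**Theorem 13.** *There is a program GAME with the following property. For even $n$, its tree for $h(n)$ under the delay rule is unpruned and has $N=2^{n+2}-1$ nodes. The tree is incomplete w.r.t. a specification for which, for each fixed $d$, every diagnosis by questions of depth at most $d$ costs $2^{\Omega(N^{1/(2d+4)})}$.*

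**Example 14.** GAME looks for a binary game tree that is both won and lost.

```
h(K) ← win(T,K), lose(K,T).
win(1,0).                            lose(0,0).
win(t(L,_),s(K)) ← lose(K,L).        lose(s(K),t(L,R)) ← win(L,K), win(R,K).
win(t(_,R),s(K)) ← lose(K,R).
```

Consider a node consisting of $\mathit{win}(X,m)$, $\mathit{lose}(m,X)$, and *win*-atoms waiting on other variables. Resolving the *lose*-atom wakes $\mathit{win}(X,m)$. If $m=0$, that atom fails. Otherwise it gives two nodes of the same form, with $m-1$ in place of $m$. Hence the tree for $h(n)$ has $2^{n+2}-1$ nodes, and all its leaves are failed.

## 5 Discussion

*Declarativeness.* The control determines which questions are asked, but each reply depends only on the specification of one predicate. The programmer need not know why a call was suspended, or which procedure instantiated it. Of the two parts of an approximate specification [5], only the specification for completeness is used.

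*Correctness and completeness.* A wrong answer is diagnosed on its proof tree. This takes at most $N$ questions about single atoms, whatever the selection rule. Th. 10 shows that missing answers behave differently. The reason for incompleteness of an unpruned tree is independent of the control. Yet the worst-case cost of finding it by traditional questions is polynomial in $N$ under the Prolog rule and $2^{\Theta(\sqrt N)}$ under coroutining.

*Scope.* The lower bounds concern questions about one predicate at a time. They do not apply if the programmer is asked for a true instance of a whole clause body. Such a question hands the check of coveredness over to the programmer.

In a pruned tree, a faulty node shows where a required answer of a call is discarded. The programmer may have intended this, as with `once/1`. In that case the node marks a place where the method of [5, Sect. 4.1] does not justify the pruning.

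*Future work.* We have not studied how easy histories are for people to read, and presenting them well needs experiments. Extensions to negation and to constraint logic programs are natural next steps.

**Conclusion.** Yes/no diagnosis of missing answers extends, at quadratic cost, to finite computations of definite programs under arbitrary selection and pruning. The list of answers of a call has to be replaced by its history. Among the single-predicate questions of Df. 2, no class of bounded depth achieves polynomial cost.

## Appendix

We first prove Prop. 5, then the upper bounds of Th. 9, and finally the lower bounds. Two lemmas on variables are needed.

**Lemma 15.** *Let $c$ be a vertex of $D_u$. A variable that occurs both in the subtree rooted at $c$ and outside this subtree occurs in the label of $c$.*

*Proof.* We use induction along the branch. The claim is trivial at the root of $T$. Consider a step from $u$ to $w$ with mgu $\theta$. The new vertices are leaves, so the claim is trivial for them.

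An old vertex $c$ divides the call tree into two sides: its subtree, and the rest. Call the side containing $c_u$ *active*. Let $V$ consist of the variables of the active side of $D_u$, of the label of $c$ in $D_u$, and of the clause variant used. By relevance, all variables of $\theta$ are in $V$. Hence so are all variables of the active side of $D_w$.

Let $Y$ occur on the other side of $D_w$. Then $Y$ occurs in $X\theta$ for some variable $X$ of that side of $D_u$. If $X$ occurs in the label of $c$ in $D_u$, then $Y$ occurs in its label in $D_w$. Otherwise $X\notin V$, by the induction hypothesis and standardization apart. Then $Y=X$, and $Y$ does not occur on the active side of $D_w$. ∎

**Lemma 16.** *Let $E$ be a tuple of atoms with a component $B$. Let $\theta$ be a substitution such that each variable common to $\theta$ and $E$ occurs in $B$. If $E\sigma$ is ground and $B\sigma$ is an instance of $B\theta$, then $E\sigma$ is an instance of $E\theta$.*

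*Proof.* Write $B\sigma=B\theta\tau$, where $\tau$ binds only variables of $B\theta$. Then $X\sigma=X\theta\tau$ for each variable $X$ of $B$. The other variables of $E$ are unchanged by $\theta$ and do not occur in $B\theta$. Extend $\tau$ so that it agrees with $\sigma$ on them. Then $E\theta\tau=E\sigma$. ∎

*Proof (of Prop. 5).* Suppose that $a\notin F_v$. So $a\in A_v$ and $a\notin H(v,v)$. The given clause is applicable to $A_v$; let $w_0$ be the corresponding child of $v$. Let $d_1,\dots,d_n$ be the children of $c_v$ in $D_{w_0}$.

For a descendant $u$ of $w_0$, let $E^u$ be the tuple of the labels of $c_v,d_1,\dots,d_n$ in $D_u$. Put $e=(a,b_1,\dots,b_n)$. Call $u$ *live* if

1. $e$ is an instance of $E^u$;
2. $a\notin H(v,u)$;
3. $b_i\in H(v_i,u)$ whenever $d_i$ is selected at a node $v_i$ of the path from $w_0$ to $u$, ends included.

When $v_i=u$, condition 3 for this $i$ follows from condition 1. Indeed, $u$ is then a subcall of $v$, so $b_i\in F_u$, and condition 1 gives $b_i\in A_u$.

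The node $w_0$ is live. Condition 1 holds because the substitution that maps $A_v$ to $a$ and the clause variant to $a\leftarrow b_1,\dots,b_n$ unifies $A_v$ with the head, and so factors through the mgu. Condition 2 holds because $v$ is own for $v$, $a\notin H(v,v)$ and $a\in A_v^{w_0}$. Condition 3 holds by the previous paragraph.

We show that each live node $u$ has a live child $w$. This contradicts the finiteness of $T$.

*Case 1: $u$ is foreign for $v$.* By condition 2, some child $w$ has $a\in A_v^w$ and $a\notin H(v,w)$. So condition 2 holds for $w$.

The vertex $c_u$ is outside the subtree of $c_v$, whereas all components of $E^u$ are inside it. By Lemma 15, relevance and standardization apart, every variable common to $E^u$ and the mgu of this step occurs in $A_v^u$. Lemma 16 gives condition 1 for $w$.

Let $v_i$ be on the path from $w_0$ to $u$. Then $u$ is foreign for $v_i$. We have $b_i\in H(v_i,u)$, and condition 1 for $w$ gives $b_i\in A_{v_i}^w$. Hence $b_i\in H(v_i,w)$, and condition 3 holds for $w$.

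*Case 2: $u$ is own for $v$.* Then $c_u$ lies in the subtree of exactly one $d_j$. So $v_j$ is defined, and $u$ is own for $v_j$. By condition 3, some child $w$ has $b_j\in A_{v_j}^w$ and $b_j\in H(v_j,w)$.

The other components of $E^u$ are outside the subtree of $d_j$. Lemmas 15 and 16, applied to $d_j$ and its label, give condition 1 for $w$. The node $u$ is foreign for every other $v_i$ on the path, so condition 3 follows as in Case 1. Finally, $u$ is own for $v$, $a\notin H(v,u)$, and $a\in A_v^w$ by condition 1. Hence $a\notin H(v,w)$. ∎

*Proof (of Th. 9).* We use two facts. A conjunction of $p$-atoms is equivalent to $\bot$ or to a single atom, obtained by renaming apart and unifying; the empty conjunction is equivalent to the most general $p$-atom. Also, the reply to a conjunction of questions is *yes* iff the reply to each conjunct is *yes*.

*Part 2.* Each $F_v$ is a Boolean combination of at most $N$ atoms. It has a conjunctive normal form with at most $2^N$ clauses of at most $N$ literals. Each clause is equivalent to $\top$ or to a flat question. So the replies to all the $F_v$ can be obtained at cost $2^{O(N)}$, and Th. 6 applies.

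*Part 1.* We first construct a variant of histories without implications.

Extend $T$ to a tree $T^+$ as follows. For each non-empty node $u$, and each clause for the predicate of $A_u$ that is not applicable to $A_u$, add a *dead* child of $u$. Dead and empty nodes are called *terminal*. As $P$ is fixed, $T^+$ has $O(N)$ nodes.

The path to a terminal node $\ell$ determines the shape of a call tree, together with a clause at each resolved vertex. For dead $\ell$, we include the last, inapplicable clause. For a non-terminal ancestor $v$ of $\ell$, let $K(v,\ell)$ be the part of this structure rooted at $c_v$.

A *realization* of $K(v,\ell)$ labels its vertices with ground atoms, so that each resolved vertex and its children form an instance of the clause at that vertex. Rename the clauses apart, and simultaneously unify each resolved body atom with the head of the clause attached to it. This shows that the root labels of the realizations are the ground instances of one atom, or that there are none. Let $G(v,\ell)$ be this atom, or $\bot$ respectively.

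For non-terminal $u$, put $G(v,u)=\bigvee_wG(v,w)$ if $u$ is own for $v$, and $G(v,u)=\bigwedge_wG(v,w)$ otherwise. Here $w$ ranges over the children of $u$ in $T^+$. Let $G_v=G(v,v)$.

*The reply to $G_r$, for the root $r$, is no.* Let $a\in S$ be a missing instance of $Q$. The formula $G_r$ is the disjunction of all $G(r,\ell)$. A realization of $K(r,\ell)$ with root $a$ gives a ground derivation from $a$ that uses the clauses and selections of the path to $\ell$. By the lifting lemma, $\ell$ is then not dead, and $a$ is an instance of the answer at $\ell$. This is impossible, so $a\notin G_r$.

*If the reply to $G_v$ is no, and the reply to $G_u$ is yes for all subcalls $u$ of $v$, then the predicate of $A_v$ is faulty.* Take $a\in S$ with this predicate and with $a\notin G_v$. Suppose that $a$ is covered by a ground clause instance $a\leftarrow b_1,\dots,b_n$.

Start at the child of $v$ in $T^+$ for that clause, and define $d_i$ and $v_i$ as in the previous proof. We descend, maintaining that $a\notin G(v,u)$ and that $b_i\in G(v_i,u)$ whenever $v_i$ is defined. When $d_i$ gets selected, the new condition holds because the reply to $G_{v_i}$ is *yes*.

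At a node foreign for $v$, choose a child $w$ with $a\notin G(v,w)$. At a node own for $v$, and so for exactly one $v_j$, choose a child $w$ with $b_j\in G(v_j,w)$. In both cases the remaining conditions pass to every child.

We reach a terminal node $\ell$. For each selected $d_i$, there is a realization of $K(v_i,\ell)$ with root $b_i$. Together with $a\leftarrow b_1,\dots,b_n$, these form a realization of $K(v,\ell)$ with root $a$. This contradicts $a\notin G(v,\ell)$.

So the replies to the questions $G_v$ determine a faulty predicate. It remains to obtain each of these at most $N$ replies at cost $2^{O(\sqrt N)}$.

*Depth reduction.* Write $G_v$ with binary gates and at most $s=O(N)$ leaves, where $s\ge4$. We mark some gates, proceeding bottom-up. The *piece* of a gate is its subformula truncated at the marked gates below it. Mark a gate when its piece has at least $\sqrt s$ inputs, and finally mark the output. Every piece has fewer than $2\sqrt s$ inputs. Each marking except the last contracts at least $\sqrt s$ inputs into one, so $O(\sqrt s)$ gates are marked.

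Let $Z$ range over the sets of marked gates that contain the output. For $g\in Z$, let $g^Z$ be the piece of $g$ in which each input that is a marked gate is replaced by $\bot$ if it is in $Z$, and by $\top$ otherwise. Then

$$G_v\ \equiv\ \bigwedge_Z\ \bigvee_{g\in Z}g^Z .$$

Indeed, if $G_v$ is false for a ground atom, then the set $Z$ of the marked gates false for it gives a false conjunct. Conversely, suppose that $g^Z$ is false for all $g\in Z$. By monotonicity and bottom-up induction, all gates of $Z$ are false, including the output.

Each $g^Z$ is equivalent to a disjunction of at most $2^{2\sqrt s}$ conjunctions of atoms. So each of the $2^{O(\sqrt s)}$ conjuncts above is equivalent to a flat question of size $2^{O(\sqrt s)}$, with a most general atom on the left. ∎

We turn to the lower bounds. A question for $p$ *excludes* a ground $p$-atom $x$ if its reply is *yes* and $x$ does not belong to it.

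**Lemma 17.** *Let $T$ be a tree for $h(n)$ without answers, let $h(n)\in S_0$, and let $X$ be a set of ground atoms. Assume that*

* *(a) no predicate other than $h$ is faulty w.r.t. $S_0$;*
* *(b) for each $x\in X$, the predicate $h$ is not faulty w.r.t. $S_0\cup\{x\}$.*

*Then in every diagnosis for $T$ and $S_0$, each $x\in X$ is excluded by some question.*

*Proof.* By (a), the diagnosis names $h$. The tree is also incomplete w.r.t. $S_0\cup\{x\}$. So by (b), some reply changes when $x$ is added to $S_0$. Enlarging the specification cannot change a *no*, and a *yes* changes only if the question excludes $x$. ∎

The same argument deals with the additional help of Sect. 4. Revealed atoms of $S_0$ remain in $S_0\cup\{x\}$. The reply to "is every ground instance of $A$ in the specification?" changes only if $x$ is the sole ground instance of $A$ outside $S_0$. In the conclusion of the lemma, such a question can be replaced by the flat question $x\to\bot$, of size 3. The proofs below use only this conclusion.

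For an unpruned tree, $S_0=\mathcal M_P\cup\{h(n)\}$ satisfies (a), since each atom of $\mathcal M_P$ is covered w.r.t. $\mathcal M_P$. Condition (b) then just says that $h(n)$ is covered w.r.t. $S_0\cup\{x\}$.

We will also use least general generalizations [18]. Every finite non-empty set of $p$-atoms has one, called its *lgg*. The atoms of the set are instances of the lgg, and the lgg is an instance of every other atom with this property. To obtain it, keep the common structure of the atoms and put a variable at each outermost position where their symbols disagree. Two such positions get the same variable iff they carry the same tuple of subterms.

*Proof (of Th. 10.1).* Let $P$ be MATRIX and $S_0=\mathcal M_P\cup\{h(n)\}$. For $j=(j_1,\dots,j_n)\in\{1,\dots,n\}^n$, let $M_j$ be the $n\times n$ matrix, written as a list of rows, with $c(3,4)$ at the positions $(i,j_i)$ and $c(1,2)$ elsewhere. Put $x_j=p(n,M_j)$.

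The atoms $\mathit{len}(n,M_j)$ and $q(M_j)$ are in $\mathcal M_P$, so $h(n)$ is covered w.r.t. $S_0\cup\{x_j\}$. By Lemma 17, all $n^n$ atoms $x_j$ must be excluded.

Consider a question $A\to B_1\vee\dots\vee B_m$ with reply *yes*. Let $E$ be the set of those $j$ for which it excludes $x_j$, and assume $E\ne\emptyset$. Let

$$J_i=\{j_i\mid j\in E\},\qquad d=\max_i|J_i|.$$

Then $|E|\le d^n$. We claim that $m\ge2^d$ if $d\ge2$.

Let $A^*$ be the lgg of $\{x_j\mid j\in E\}$. It is an instance of $A$. Take a row $i$ with $|J_i|=d$. In this row of $A^*$, the cells in the columns of $J_i$ are $c(X_1,Y_1),\dots,c(X_d,Y_d)$, and the other cells are $c(1,2)$. These $2d$ variables are distinct, for two reasons. Each $x_j$ has exactly one cell $c(3,4)$ in the row, so different columns of $J_i$ carry different tuples. Also, first components of cells come from $\{1,3\}$ and second components from $\{2,4\}$.

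For $U\subseteq\{1,\dots,d\}$, let $\sigma_U$ bind $X_l$ to 1 for $l\in U$, and $Y_l$ to 2 for $l\notin U$. Let it bind every other variable $Z$ of $A^*$ to a new constant $e_{Z,U}$, distinct for distinct pairs $(Z,U)$. Row $i$ of $A^*\sigma_U$ has only good cells, so $A^*\sigma_U\in S_0$. As the reply is *yes*, this atom is an instance of some $B_t$.

Suppose that the same $B_t$ serves two different sets $U$ and $U'$. Let $\rho$ consist of the bindings common to $\sigma_U$ and $\sigma_{U'}$. For a variable $Z$ not bound by $\rho$, the pair $(Z\sigma_U,Z\sigma_{U'})$ consists of two different constants, at least one of which identifies $Z$. So $A^*\rho$ is an lgg of $A^*\sigma_U$ and $A^*\sigma_{U'}$. Hence it is an instance of $B_t$.

Take $l$ in the symmetric difference of $U$ and $U'$. Then $\rho$ binds neither $X_l$ nor $Y_l$. Choose $j\in E$ such that $x_j$ has $c(3,4)$ at the cell $c(X_l,Y_l)$ of row $i$. The other cells of that row of $x_j$ are $c(1,2)$, so the substitution that maps $A^*$ to $x_j$ extends $\rho$. Thus $x_j$ is an instance of $A^*\rho$, and hence of $B_t$. This contradicts $j\in E$ and proves the claim.

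The size of the question is $z=m+3$, so $z\ge2^d$ also when $d=1$. The function $d^n/2^d$ is increasing for $1\le d\le n$. Therefore

$$|E|\ \le\ d^n\ \le\ z\,\frac{d^n}{2^d}\ \le\ z\,\frac{n^n}{2^n}.$$

The sets $E$ of the questions in a diagnosis together contain all $n^n$ tuples. So the total size of the questions is at least $2^n$. ∎

*Proof (of Th. 10.2).* Let $P$ be PAIRS. Let $S_0$ consist of

* $h(n)$, and the atoms of $\mathcal M_P$ for *len*, *mem*, *all* and *good*;
* the ground atoms $r(t)$ with $t\notin\{1,2\}$;
* the ground atoms $p(M)$ such that $M$ is a list with an element $c(t,t')$, where $t,t'\notin\{1,2\}$.

Every atom of $S_0$ other than $h(n)$ is covered by $P$ w.r.t. $S_0$. Pruning occurs only where $r(1)$ or $r(2)$ is selected, and these atoms are not in $S_0$. So condition (a) of Lemma 17 holds.

Let $X$ consist of the $2^n$ atoms $p([C_1,\dots,C_n])$ in which each $C_i$ is $c(1,4)$ or $c(3,2)$. Both cells are good, so adding any of these atoms to $S_0$ makes $h(n)$ covered. No clause is pruned at the root, so (b) holds.

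Suppose that a question $A\to B_1\vee\dots\vee B_m$ excludes two different atoms $x,x'\in X$. Their lgg $A^*$ is an instance of $A$, and has a cell with variables as both components. Replace the variables of $A^*$ by distinct constants that occur neither in the question, nor in $A^*$, nor in $P$. The result is in $S_0$, so it is an instance of some $B_t$. Turning the new constants back into variables shows that $A^*$ is an instance of $B_t$. Then so is $x$, a contradiction.

Hence each flat question excludes at most one atom of $X$, and $2^n$ questions are needed. ∎

*Proof (of Th. 13).* We use Håstad's theorem [10] in the following form. For fixed $D\ge2$, a circuit of depth $D$ computing the parity of $m$ bits, with unbounded fan-in AND and OR gates and negations only on inputs, has size $2^{\Omega(m^{1/(D-1)})}$.

Let $P$ be GAME and $S_0=\mathcal M_P\cup\{h(n)\}$. For a string $y$ of $2^n$ bits, let $t_y$ be the complete binary term of height $n$, built with the symbol $t$, whose leaves spell $y$. Let $f(y)$ be its value when $t$ is read as NAND. By induction on $n$,

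$$\mathit{win}(t_y,n)\in\mathcal M_P\iff f(y)=1,\qquad \mathit{lose}(n,t_y)\in\mathcal M_P\iff f(y)=0.$$

So Lemma 17 applies with $X=\{\mathit{win}(t_y,n)\mid f(y)=0\}$.

Consider a diagnosis of cost $z$ whose questions have depth at most $d$. Let $F$ be the conjunction of its questions for *win* with reply *yes*. It contains all *win*-atoms of $S_0$ and no atom of $X$. Hence $\mathit{win}(t_y,n)\in F$ iff $f(y)=1$.

Fix an atom $B$. The shape of $t_y$ does not depend on $y$. So the condition $\mathit{win}(t_y,n)\in B$ is either false, or a conjunction of conditions of the forms $y_i=0$, $y_i=1$ and $y_i=y_{i'}$. It has a conjunctive normal form of size $O(N^2)$. Substitute these forms for the atoms of $F$, eliminate implications, and push negations to the inputs. We obtain a circuit for $f$ of depth at most $d+3$ and size $O(zN^2)$.

Now $\alpha\oplus\beta=\mathrm{NAND}(\mathrm{NAND}(\alpha,\neg\beta),\mathrm{NAND}(\neg\alpha,\beta))$, and a parity is negated by negating one of its inputs. By induction, the parity of $2^{n/2}=\Theta(\sqrt N)$ bits is obtained from $f$ by substituting literals for the leaves. Håstad's theorem with $D=d+3$ gives $zN^2\ge2^{\Omega(N^{1/(2d+4)})}$. For fixed $d$, the factor $N^2$ is absorbed in the exponent. ∎
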